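\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Near-Tight Deterministic Query Bounds for the Trace-Power Objective of the Petz--R\'enyi Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The order-$\alpha$ Petz--R\'enyi capacity of a classical-quantum channel is determined by the minimum of a convex trace-power objective, for which Lai and Cheng gave a mirror-descent rate of $1/T$. For every fixed $\alpha\in(0,1)$, we find the best exponent attainable by deterministic algorithms that make $T$ exact linear queries (passes) to the channel. The optimal additive error is $T^{-(1+1/\alpha)}$ for $\alpha\ge1/2$ and $T^{-3}$ for $\alpha\le1/2$, up to polylogarithmic factors in $T$ and the number of inputs. The lower bound uses channels with polynomially many inputs, exponentially large output dimension, and capacity at most one bit. The matching upper bound holds for every channel and is independent of the output dimension. The same rates hold for the capacity itself when it is bounded by a constant. All bounds count passes, not arithmetic operations.
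\end{abstract}

\section{Introduction}
The capacity of a channel is the value of an optimization problem over input distributions. Since the work of Blahut and Arimoto \cite{blahut,arimoto}, it has been computed by iterations that alternate two linear operations: mixing the channel outputs, and comparing each output with a function of the mixture. It is natural to ask how many such operations are necessary.

We consider this question for the Petz--R\'enyi capacity, which governs error exponents of classical-quantum (c-q) channels \cite{renes,liyang}. Let $W$ map each of $n$ inputs $x\in\cX$ to a density matrix $W_x$ on $\mathbb{C}^d$, and let $\Delta$ be the probability simplex on $\cX$. For $\alpha\in(0,1)$,
\begin{equation}
C_\alpha(W)=\frac{\alpha}{\alpha-1}\log S^\star,\qquad
S^\star\triangleq\min_{p\in\Delta}S(p),\qquad
S(p)\triangleq\Tr\Big[\Big(\sum\nolimits_x p_xW_x^\alpha\Big)^{1/\alpha}\Big].
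\end{equation}
Lai and Cheng \cite{laicheng} showed that $S$ is smooth relative to the entropy. For $\alpha\le1/2$, this gives mirror descent an additive error $O(\log n/T)$ in $S$ after $T$ iterations. For $\alpha>1/2$, their constant also depends on a probability floor and a smallest eigenvalue.

\noindent\textbf{Contributions.}
We determine how far the exponent of this rate can be improved. We call one application of each of the two linear operations a \emph{pass} (Definition~\ref{def:pass}). For fixed $\alpha$, we prove that every deterministic algorithm with $T$ passes has worst-case additive error at least a constant times
\begin{equation}
\label{eq:rate}
T^{-\min\{1+1/\alpha,\;3\}},
\end{equation}
both in $S^\star$ and in $C_\alpha(W)$ (Theorem~\ref{thm:lower}). The hard channels are exactly normalized and have $O(T^{12})$ inputs, capacity at most $\log2$, and exponentially large output dimension. We then give a deterministic algorithm whose error in $S$ matches \eqref{eq:rate} on every channel, up to a power of $\log(nT)$ (Theorem~\ref{thm:upper}). The optimal exponent thus exceeds the accelerated value $2$ at every order. The algorithm solves an explicit convex program between passes, and we make no claim about its running time.

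Chu, Tseng and Li \cite{ctl} obtained the rate $\tilde O(T^{1-1.5/\alpha})$ for $S$ when $\alpha\in[1/2,1)$, which is polynomially slower than \eqref{eq:rate}. Converting any of these additive bounds to a bound on the capacity costs a factor $e^{(1/\alpha-1)C_\alpha(W)}$. Chu and Li \cite{chuli} avoid that factor at the rate $O(\log n/(\alpha T))$, so their bound can be better than ours when the capacity is large. For general entropy-smooth functions in high dimension, first-order methods cannot beat $1/T$ \cite{aguirre}.

The closest lower bounds concern matrix-vector queries. Kornowski and Shamir \cite{ks} treat matrix games. Diakonikolas and Kornowski \cite{dk} treat packing and covering programs, and keep their matrices nonnegative by choosing hidden vectors from polytopes cut out by the queries. We use the same kind of device, together with the classical path instance \cite{nesterov} and extreme-point rounding \cite{beckfiala}. The additional obstacle here is that a channel must satisfy the $n$ equations $\Tr[W_x]=1$, which are nonlinear in the matrices being queried.

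On the algorithmic side, Karmarkar, O'Carroll and Sidford \cite{kos} save queries by learning a low-rank model while optimizing. Our method follows that principle with a different mechanism. At $\alpha=1/2$, their theorem on $\ell_2$-$\ell_1$ games gives error $\tilde O(T^{-3/2})$ for $\sqrt S$. The rate $T^{-3}$ is known for quadratics on the $\ell_1$ ball \cite{ouyang}; see \cite{mbgm} for nonquadratic objectives. That bound is proportional to the Euclidean smoothness constant, which for $S$ can be of order $n$.

\medskip
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:hard} describes the hard channels, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:kernel} develops the matrix estimates for the upper bound, Section~\ref{sec:tests} turns them into a mistake bound, and Section~\ref{sec:upper} gives the algorithm.

\section{Setup and Query Model}
\label{sec:setup}
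Fix $\alpha\in(0,1)$, and put $\beta\triangleq1/\alpha$ and $\kappa\triangleq\min\{\beta,2\}$, so that \eqref{eq:rate} equals $T^{-1-\kappa}$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$. As in \cite{laicheng}, let
\[
A_x\triangleq W_x^\alpha,\qquad M(y)\triangleq\sum\nolimits_xy_xA_x,\qquad S(y)=\Tr[M(y)^\beta]\quad(y\in\R^n_+).
\]
The function $S$ is convex. The Schatten norms satisfy $\|A_x\|_\beta=1$, so $\|M(y)\|_\beta\le\|y\|_1$ and $S\le1$ on $\Delta$. Hermitian matrices carry the inner product $\ip{X}{Y}=\Tr[XY]$ and the norm $\|\cdot\|_F$.

\begin{definition}[Pass]
\label{def:pass}
In one \emph{pass}, an algorithm submits a vector $p\in\R^n$ and a Hermitian matrix $Z$. It receives the exact values of $M(p)$ and $(\Tr[ZA_x])_{x\in\cX}$. It knows $\alpha$, $n$ and $d$, has no other access to $W$, and may compute freely between passes.
\end{definition}

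Since $[\nabla S(p)]_x=\beta\Tr[M(p)^{\beta-1}A_x]$, two passes give $M(p)$, $S(p)$ and $\nabla S(p)$. The model therefore includes every first-order method for $S$. Our algorithm uses only these three quantities, all of which are available in an iteration of \cite[Algorithm~1]{laicheng}.

\begin{remark}[Error in the capacity]
\label{rem:cap}
For $0<b\le a\le1$ we have $a-b\le\log(a/b)\le(a-b)/b$. Hence a difference $\varepsilon$ between two values of $S^\star$ forces a difference of at least $\varepsilon/(\beta-1)$ between the capacities. Conversely, $S(p)-S^\star\le\varepsilon$ gives the capacity to within $e^{(\beta-1)C_\alpha(W)}\varepsilon/(\beta-1)$.
\end{remark}

\section{The Hard Channels}
\label{sec:hard}
Given $T\geq1$, let $K$ be the least even integer that is at least $T+3$ and at least a sufficiently large constant depending on $\alpha$. Set $n=K^{12}$.

\subsection{A path with hidden labels}
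A \emph{labeling} is a family $v_1,\dots,v_K\in[0,1]^n$ with $\sum_jv_j=\one$. A coordinate $x$ is \emph{pure of type $j$} if $v_j(x)=1$. We use a labeling $(v_j)$ of the inputs and a second labeling $(\omega_j)$ such that
\begin{equation}
\label{eq:omega}
\ip{\omega_j}{\one}=n/K\ \text{ for all }j,\qquad\text{and at most $K^2$ coordinates are not pure.}
\end{equation}
With $\omega_{K+1}\triangleq\omega_K$, define the nonnegative $n\times n$ matrix
\[
N\triangleq\tfrac12\sum\nolimits_{j=1}^K(\omega_j+\omega_{j+1})v_j^\top .
\]
For $p\in\R^n$, put $m_j=\ip{v_j}{p}$ and $m_0=0$. Then $Np=\sum_jq_j\omega_j$, where
\[
q_j=\tfrac12(m_{j-1}+m_j)\quad(j<K),\qquad q_K=\tfrac12m_{K-1}+m_K .
\]
If $p\in\Delta$, then $q$ is a probability vector. By Jensen's inequality, $(\sum_jq_j\omega_j(i))^r\le\sum_j\omega_j(i)q_j^r\le1$ for $r>1$, and the first inequality is an equality at pure coordinates $i$. Summing over $i$ gives
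\begin{equation}
\label{eq:norms}
\|q\|_r^r-\frac{K^3}{n}\le\frac Kn\|Np\|_r^r\le\|q\|_r^r\le1 .
\end{equation}

\begin{lemma}[Gap on the Path]
\label{lem:path}
Let $m^\circ_j=2/K$ for odd $j$ and $m^\circ_j=0$ for even $j$. These masses give the uniform vector $q^\circ$. If $p\in\Delta$ has $m_j=m_{j+1}$ for some $1\le j\le K-2$, then
\[
\|q\|_r^r\ge\|q^\circ\|_r^r+\tfrac{r-1}{8}K^{-1-r}\qquad\text{for all }r>1 .
\]
\end{lemma}
\begin{proof}
The first claim is immediate. Put $a_i=m_i-m_i^\circ$. Then $a_0=0$ and $a_{i-1}+a_i=2(q_i-1/K)$ for $i<K$, so $|a_i|\le2\|q-q^\circ\|_1$ for these $i$. Since $|a_j-a_{j+1}|=2/K$, we obtain $\|q-q^\circ\|_1\ge1/(2K)$. Now $t^{r-1}\ge1+(r-1)\log t$ and Pinsker's inequality give
\[
K^{r-1}\|q\|_r^r\ge1+(r-1)D_{\mathrm{KL}}(q\|q^\circ)\ge1+\frac{r-1}{8K^2}.\qedhere
\]
\end{proof}

\subsection{Embedding in density matrices}
Take pairwise anticommuting Hermitian unitaries $\sigma_1,\dots,\sigma_{4n}$ on $\mathbb{C}^{4^n}$, such as the Jordan--Wigner matrices. For $a\in\R^{4n}$, the matrix $\sigma(a)\triangleq\sum_ia_i\sigma_i$ has eigenvalues $\pm\|a\|_2$ with equal multiplicities. Let
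\[
\chi(s)\triangleq2^{-\beta}\big[(1+\sqrt s)^\beta+(1-\sqrt s)^\beta\big]\quad(0\le s\le1),\qquad\mu\triangleq1-\chi(1/2).
\]
We have $\chi(0)=2^{1-\beta}$ and $\chi(1)=1$. The derivative $\chi'$ extends to a positive continuous function on $[0,1]$, so $\chi'\asymp1$.

For a matrix $Q\in\R^{3n\times n}$ with Gram matrix $\Gamma=Q^\top Q$, define
\begin{equation}
\label{eq:Ax}
A_x\triangleq\Big(\frac{\mu K}{n}\Big)^{\alpha}\diag(Ne_x)\ \oplus\ \Big(\frac{2^{1-\beta}}{4^n}\Big)^{\alpha}\Big[I+\sigma\Big(\tfrac12\sqrt{K/n}\,Ne_x,\ Qe_x\Big)\Big],
\end{equation}
where $e_x$ is a standard basis vector. If all $A_x\succeq0$, then for $p\in\Delta$,
\begin{equation}
\label{eq:Shard}
S(p)=\frac{\mu K}{n}\|Np\|_\beta^\beta+\chi\Big(\frac{K}{4n}\|Np\|_2^2+p^\top\Gamma p\Big).
\end{equation}
By \eqref{eq:norms}, there is a unique $s_x\in[1/2,1]$ with $\frac{\mu K}{n}\|Ne_x\|_\beta^\beta+\chi(s_x)=1$. Put
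\begin{equation}
\label{eq:tau}
\tau_x\triangleq s_x-\frac{K}{4n}\|Ne_x\|_2^2\in[1/4,1].
\end{equation}
This number depends only on the column $Ne_x$. If $\Gamma_{xx}=\tau_x$ for all $x$, then $A_x\succeq0$ and $\Tr[A_x^\beta]=1$, so $W_x=A_x^\beta$ is a c-q channel. It satisfies $C_\alpha(W)\le\log2$, because $S\ge\chi(0)$ on $\Delta$.

\subsection{Exact normalization}
We must set the diagonal of $\Gamma$ without changing earlier answers. The next lemma allows this outside a small set of inputs, however badly conditioned the queries are.

\begin{lemma}[Prescribed Diagonal]
\label{lem:diag}
Let $V\subseteq\R^n$ be a subspace of dimension $k$, and let $\nu\in(0,1]$. There is a set $H(V)$ of at most $5k^3/\nu$ coordinates with the following property. Every $c\in[0,1]^n$ that vanishes on $H(V)$ is the diagonal of a real symmetric matrix $E$ with $EV=\{0\}$ and $E\succeq-\nu I$.
\end{lemma}
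\begin{proof}
For $k=0$, take $E=\diag(c)$. Otherwise, let $\Pi$ be the orthogonal projector onto $V^\perp$. Let $\mathcal D$ be the convex set of diagonal matrices $D$ with $\Pi D\Pi\succeq0$ and $\Tr[\Pi D]\le1$. By Cauchy interlacing, each $D\in\mathcal D$ has at most $k$ negative entries, and at most $k+1/s$ entries larger than $s$, for any $s>0$. Define
\[
H(V)\triangleq\{x:\ D_{xx}<-\nu/k\text{ for some }D\in\mathcal D\},
\]
and choose a witness $D^x$ for each $x\in H(V)$.

Join $x,x'\in H(V)$ by an edge if $D^x_{x'x'}>\nu/k^2$ or $D^{x'}_{xx}>\nu/k^2$. Each witness creates at most $2k^2/\nu$ edges, so the average degree is at most $4k^2/\nu$. If $|H(V)|>5k^3/\nu$, Tur\'an's theorem gives an independent set of size $k+1$. The average of its witnesses lies in $\mathcal D$ and is negative at all $k+1$ of these coordinates, which is impossible. This proves the size bound.

For $c$ as in the statement and $D\in\mathcal D$, we have $\sum_xc_xD_{xx}\ge-k\cdot\nu/k=-\nu$. By scaling,
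\[
\sum\nolimits_x(c_x+\nu\Pi_{xx})D_{xx}\ge0\qquad\text{for every diagonal $D$ with }\Pi D\Pi\succeq0 .
\]
These $D$ form the dual of the cone $\{(\Sigma_{xx})_x:\Sigma\succeq0,\ \Sigma V=\{0\}\}$. That cone is closed, since the diagonal of $\Sigma\succeq0$ bounds its norm. Hence some such $\Sigma$ has $\Sigma_{xx}=c_x+\nu\Pi_{xx}$ for all $x$. Take $E=\Sigma-\nu\Pi$.
\end{proof}

\section{Indistinguishability and Lower Bound}
\label{sec:lower}

\begin{theorem}[Lower Bound]
\label{thm:lower}
Fix $\alpha\in(0,1)$. For every $T\ge1$ there are $n=O(T^{12})$ and $d=n+4^n$ with the following property. For every deterministic algorithm making $T$ passes, there are c-q channels $W^0,W^1$ of this size, each with $C_\alpha\le\log2$, that give the algorithm identical answers and satisfy
\[
S^\star(W^0)-S^\star(W^1)\gtrsim T^{-1-\kappa},\qquad
C_\alpha(W^1)-C_\alpha(W^0)\gtrsim T^{-1-\kappa}.
\]
\end{theorem}
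\begin{proof}
By \eqref{eq:Ax}, $A_x$ is a fixed affine function of $(Ne_x,Qe_x)$. The answer to pass $t$ is therefore determined by the query $(p_t,Z_t)$ and the four vectors
\[
Np_t,\qquad N^\top z_t,\qquad Qp_t,\qquad Q^\top z'_t,
\]
where $z_t\in\R^n$ and $z'_t\in\R^{3n}$ depend only on $Z_t$. We construct $N$ and $Q$ as the queries arrive.

Let $V_t=\operatorname{span}\{p_1,\dots,p_t\}$, and apply Lemma~\ref{lem:diag} with $\nu=K^{-5}$. Put $\cF_0=\emptyset$ and $\cF_t=\cF_{t-1}\cup H(V_t)$, so that $|\cF_t|\le5K^9$ for $t\le T+1$. The inputs in $\cF_t$ will be normalized by the time pass $t$ is answered.

\textbf{(i) The labels.}
For $t\le T$, let
\[
U_t=\operatorname{span}\big(\{\one,p_1,\dots,p_t\}\cup\{e_x:x\in\cF_t\}\big),\qquad U'_t=\operatorname{span}\{\one,z_1,\dots,z_t\}.
\]
For $t>T$, put $U_t=U_T$ and $U'_t=U'_T$. Write $r_t=\one-\sum_{j<t}v_j$ and $r'_t=\one-\sum_{j<t}\omega_j$. For every $t<K$ we will take $v_t$ and $\omega_t$ from the nonempty polytopes
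\begin{equation}
\label{eq:polytopes}
\Big\{0\le v\le r_t:\ v-\frac{r_t}{K-t+1/2}\perp U_t\Big\},\qquad
\Big\{0\le\omega\le r'_t:\ \omega-\frac{r'_t}{K-t+1}\perp U'_t\Big\},
\end{equation}
and finally set $v_K=r_K$ and $\omega_K=r'_K$. On receiving query $t\le T$, we choose $v_t$ and $\omega_t$ to be extreme points.

Let $p\in U_t$ and $z\in U'_t$. Induction on $j$ shows that, whatever the later choices are, $m_j=m_t$ for $t\le j<K$, $m_K=m_t/2$, and $\ip{\omega_j}{z}=\ip{\omega_t}{z}$ for $t\le j\le K$. Hence
\[
Np=\sum_{j\le t}q_j\omega_j+m_tr'_{t+1},\qquad
N^\top z=\tfrac12\sum_{j<t}\ip{\omega_j+\omega_{j+1}}{z}v_j+\ip{\omega_t}{z}r_t .
\]
Thus $Np_t$ and $N^\top z_t$ are fixed at time $t$. So are the columns $Ne_x$, and hence the numbers $\tau_x$, for $x\in\cF_t$.

\textbf{(ii) The Gram matrix.}
Start from $\Gamma_0=K^{-4}I$. The set $\cF_t\setminus\cF_{t-1}$ is disjoint from $H(V_{t-1})$. Lemma~\ref{lem:diag} therefore gives $E_t\succeq-K^{-5}I$ with $E_tV_{t-1}=\{0\}$, whose diagonal is $\tau_x-K^{-4}$ on that set and zero elsewhere. Put $\Gamma_t=\Gamma_{t-1}+E_t$. We will make $T+2<K$ such updates, so every $\Gamma_t\succ0$. The final matrix $\Gamma$ agrees with $\Gamma_t$ on $V_t$.

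\textbf{(iii) The remaining answers.}
Let $\hat p_1,\dots,\hat p_t$ be the Gram--Schmidt orthonormalization of $p_1,\dots,p_t$ in the inner product defined by $\Gamma_t$, with dependent vectors replaced by zero. Later updates do not change these vectors. Choose a unit vector $o_t\in\R^{3n}$ orthogonal to $o_1,\dots,o_{t-1}$ and $z'_1,\dots,z'_t$, and answer according to
\begin{equation}
\label{eq:Qanswers}
Qp_t=\sum_{s\le t}\ip{\Gamma_t\hat p_s}{p_t}o_s,\qquad
Q^\top z'_t=\sum_{s<t}\ip{o_s}{z'_t}\Gamma_t\hat p_s .
\end{equation}
To realize these answers at the end, set $Q=O\Gamma^{1/2}$ for a linear isometry $O:\R^n\to\R^{3n}$ chosen as follows. It sends each nonzero $\Gamma^{1/2}\hat p_s$, $s\le T$, to $o_s$. It sends the orthogonal complement of these vectors into $\{o_s,z'_s:s\le T\}^\perp$, which has dimension at least $n$. Then $Q^\top Q=\Gamma$ and \eqref{eq:Qanswers} holds.

\textbf{(iv) Two completions.}
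After pass $T$, choose the remaining $\omega_t$ to be extreme points in both completions. An extreme point has at most $\dim U'_t\le K$ coordinates strictly between $0$ and $r'_t$. A coordinate for which this never happens is pure, so \eqref{eq:omega} holds.

For $W^0$, choose $v_t=r_t/(K-t+1/2)$ for $T<t<K$. Then $v_{T+1}=v_{T+2}$. Put $p_{T+1}=0$.

For $W^1$, choose the remaining $v_t$ to be extreme points. Since $\dim U_t=O(K^9)$, only $O(K^{10})$ inputs are not pure. Also $\ip{v_j}{\one}\ge n/K$ for $j<K$, so each such type has at least $n/(2K)$ pure inputs. Let $p^\circ$ spread mass $2/K$ uniformly over the pure inputs of each odd type. Its masses are $m^\circ$, and $p^\circ_x\le4/n$. Put $p_{T+1}=p^\circ$.

In both cases $N$ is now fixed. Perform update (ii) for $t=T+1$, and once more with $\cF_{T+2}\triangleq\cX$. The matrix $\Gamma=\Gamma_{T+2}$ has diagonal $(\tau_x)_x$, so both completions are channels. Both are consistent with all $T$ answers.

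\textbf{(v) The gap.}
Let $\Phi(q)=\mu\|q\|_\beta^\beta+\chi(\|q\|_2^2/4)$. For $W^1$,
\[
(p^\circ)^\top\Gamma p^\circ=(p^\circ)^\top\Gamma_{T+1}p^\circ
\le\Big(\sum\nolimits_xp^\circ_x\sqrt{(\Gamma_{T+1})_{xx}}\Big)^2
\le\big(K^{-2}+20K^9/n\big)^2=O(K^{-4}).
\]
By \eqref{eq:norms} and \eqref{eq:Shard}, $S^\star(W^1)\le\Phi(q^\circ)+O(K^{-4})$.

For $W^0$, every $p\in\Delta$ has $m_{T+1}=m_{T+2}$. Apply Lemma~\ref{lem:path} with $r=\beta$ and $r=2$. Together with \eqref{eq:norms} and \eqref{eq:Shard}, it gives
\[
S^\star(W^0)\ge\Phi(q^\circ)+c\,(K^{-1-\beta}+K^{-3})-O(K^{-9})
\]
for some $c>0$ depending only on $\alpha$. Since $K$ is large and $K\lesssim T$, the first claim follows. Remark~\ref{rem:cap} gives the second.
\end{proof}

The bound also applies to finding a near-optimal input distribution, since one more pass evaluates its objective value.

\section{Analysis: Divergence and Kernel Bounds}
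\label{sec:kernel}
We turn to the upper bound. The notation local to Sections~\ref{sec:hard} and~\ref{sec:lower} is no longer in force.

\subsection{Reformulation on the orthant}
Replacing $W_x$ by $\frac12W_x\oplus\frac12$ replaces $S$ by $(S+1)/2$ on $\Delta$. A pass to the new channel costs one pass to the old one. We may therefore assume $1/2\le S\le1$ on $\Delta$. For $y\in\R^n_+$, define
\[
F(y)\triangleq\alpha S(y)-\tfrac12\|y\|_1,\qquad g_x(y)\triangleq[\nabla F(y)]_x=\Tr[A_xM(y)^{\beta-1}]-\tfrac12 .
\]
For $p\in\Delta$, the function $s\mapsto F(sp)$ is minimized at $s=(2S(p))^{-1/(\beta-1)}\le1$, with value $-(1-\alpha)s/2$. Hence $F$ has a minimizer $u$ with $\|u\|_1\le1$, which we fix. The same formulas give
\begin{equation}
\label{eq:orthant}
1\lesssim F(0)-F(u)\le\tfrac12,\qquad S(y/\|y\|_1)-S^\star\lesssim F(y)-F(u)\quad(y\ne0).
\end{equation}
Moreover, $F(y)\le0$ implies $\|y\|_1\le\beta^{1/(\beta-1)}\le3$.

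Let $D(y',y)\triangleq F(y')-F(y)-\ip{g(y)}{y'-y}$, and put
\[
J(y',y)\triangleq D(y',y)+D(y,y')=\ip{g(y')-g(y)}{y'-y}.
\]
Optimality of $u$ gives $D(y,u)\le F(y)-F(u)$. Finally, let $G(y)\triangleq M(y)^{\beta/2}$ and $r\triangleq2-2\alpha\in(0,2)$. Then $M(y)^{\beta-1}=G(y)^r$ and $M(y)=G(y)^{2-r}$.

\subsection{Divergence bounds}
\begin{lemma}[Comparison with the Frobenius Norm]
\label{lem:div}
For $y,y'\in\R^n_+$, we have $D(y',y)\asymp\|G(y')-G(y)\|_F^2$. If $\beta\ge2$ and $\|y\|_1,\|y'\|_1\le3$, then also
$\|g(y')-g(y)\|_\infty\lesssim\|G(y')-G(y)\|_F$.
\end{lemma}
\begin{proof}
Take spectral decompositions $G(y')=\sum_is_iP'_i$ and $G(y)=\sum_jt_jP_j$. The two sides of the first claim are obtained by summing
\[
\alpha s^2-s^{2-r}t^r+(1-\alpha)t^2\qquad\text{and}\qquad(s-t)^2
\]
over $(s,t)=(s_i,t_j)$ with the weights $\Tr[P'_iP_j]\ge0$. Both functions are nonnegative, continuous and homogeneous of degree two. On the segment $s+t=1$ they vanish only at $s=t$, and there to exactly second order. Hence they are comparable.

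For $\beta\ge2$, write $G(y')^r-G(y)^r=\sum_{i,j}k_{ij}P'_i(G(y')-G(y))P_j$, where $k_{ij}$ is the divided difference of $t^r$ at $(s_i,t_j)$. Since $1\le r<2$, we have $k_{ij}^2\le4(s_i^{2r-2}+t_j^{2r-2})$. By Cauchy--Schwarz,
\[
|g_x(y')-g_x(y)|^2\le4\Tr\big[(M(y')^{\beta-2}+M(y)^{\beta-2})A_x^2\big]\,\|G(y')-G(y)\|_F^2 .
\]
The trace is $O(1)$ by H\"older's inequality.
\end{proof}

\subsection{Splitting the kernel}
The next lemma is the source of the exponent $1+\kappa$. It splits the linearized gradient into a part bounded at every input and a part with small variance under $u$.

\begin{lemma}[Kernel Splitting]
\label{lem:split}
For every $R\ge1$ there are Hermitian matrices $b_x,h_x$, defined for $u_x>0$, such that for all Hermitian $\xi$ and all $y\in\R^n_+$,
\begin{gather}
\|b_x\|_F^2\lesssim R^{2-\kappa},\qquad\sum\nolimits_xu_x\ip{h_x}{\xi}^2\lesssim R^{1-\kappa}\|\xi\|_F^2,\label{eq:split}\\
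\sum\nolimits_xu_x\big|g_x(y)-g_x(u)-\ip{b_x+h_x}{G(y)-G(u)}\big|\lesssim\|G(y)-G(u)\|_F^2.\label{eq:remainder}
\end{gather}
\end{lemma}
\begin{proof}
\textbf{(i) Linearization.}
Write $M=M(u)=\sum_i\lambda_iP_i$ with all $\lambda_i>0$, and let $P=\sum_iP_i$. If $u_x>0$, then $A_x=PA_xP$. Let $k_{ij}$ be the divided difference of $t^r$ at $(\lambda_i^{\beta/2},\lambda_j^{\beta/2})$, so that $k_{ij}^2\asymp\max\{\lambda_i,\lambda_j\}^{\beta-2}$. Set
\[
a_x\triangleq\sum\nolimits_{i,j}k_{ij}P_iA_xP_j .
\]
The function $t^r$ is operator concave for $r\le1$ and operator convex for $1\le r\le2$ \cite[Ch.~V]{bhatia}. Apply its tangent inequality at the positive definite matrix $G(u)+I-P$, and take the trace against $A_x$. By the Daleckii--Krein formula, the remainders
\[
g_x(y)-g_x(u)-\ip{a_x}{G(y)-G(u)}
\]
are all nonpositive if $r\le1$, and all nonnegative if $r\ge1$. Since $\sum_xu_xa_x=rG(u)$, their $u$-weighted sum equals
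\[
\Tr\big[G(u)^{2-r}G(y)^r-G(u)^2-rG(u)(G(y)-G(u))\big].
\]
Homogeneity and Taylor's theorem give $|t^{2-r}s^r-t^2-rt(s-t)|\lesssim(s-t)^2$. Summing over pairs of eigenvalues, as in Lemma~\ref{lem:div}, proves \eqref{eq:remainder} for any decomposition $a_x=b_x+h_x$.

\textbf{(ii) Case $\beta\ge2$.}
H\"older's inequality gives $\|a_x\|_F^2\lesssim\Tr[M^{\beta-2}A_x^2]\le1$, as in \cite{laicheng}. Take $b_x=a_x$ and $h_x=0$.

\textbf{(iii) Case $1<\beta<2$.}
Let $\mathcal H$ be the Hilbert space of Hermitian-valued functions on $(0,\infty)$ that are square integrable for $t^{\beta-1}dt$. For Hermitian $A=PAP$, define $(\mathcal TA)(t)=(M+t)^{-1/2}A(M+t)^{-1/2}$. We have
\[
\int_0^\infty\frac{t^{\beta-1}\,dt}{(\lambda_i+t)(\lambda_j+t)}\asymp\max\{\lambda_i,\lambda_j\}^{\beta-2}\asymp k_{ij}^2 .
\]
Hence the map $\mathcal TA\mapsto\sum_{i,j}k_{ij}P_iAP_j$ has norm $O(1)$. Extend it to a map $\mathcal U$ on $\mathcal H$ that vanishes on the orthogonal complement of the range of $\mathcal T$.

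We split at a threshold depending on $t$, as in Marcinkiewicz interpolation. Write $A_x=A_x^{\le}(t)+A_x^{>}(t)$ for the spectral parts with eigenvalues at most $Rt$ and above $Rt$. Conjugating each part by $(M+t)^{-1/2}$ gives $\mathcal TA_x=\tilde b_x+\tilde h_x$. Since $\Tr[A_x^\beta]=1$,
\[
\|\tilde b_x\|^2\le\int_0^\infty t^{\beta-3}\Tr[A_x^{\le}(t)^2]\,dt=\frac{R^{2-\beta}}{2-\beta}.
\]
All inner products $\ip{\tilde h_x}{\tilde h_{x'}}$ are nonnegative. Also $\sum_{x'}u_{x'}A_{x'}^{>}(t)\preceq M$ and $M(M+t)^{-2}\preceq I/t$, so
\[
\sum\nolimits_{x'}u_{x'}\ip{\tilde h_x}{\tilde h_{x'}}\le\int_0^\infty t^{\beta-2}\Tr[A_x^{>}(t)]\,dt=\frac{R^{1-\beta}}{\beta-1}.
\]
These are the row sums of the nonnegative matrix $(\ip{\tilde h_x}{\tilde h_{x'}}u_{x'})_{x,x'}$, so they bound its spectral radius. That radius equals the norm of the operator $\sum_xu_x\tilde h_x\otimes\tilde h_x$. Thus $b_x=\mathcal U\tilde b_x$ and $h_x=\mathcal U\tilde h_x$ satisfy \eqref{eq:split}.
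\end{proof}

\section{Tests and Mistake Bound}
\label{sec:tests}
The algorithm works in phases, each reducing $F(y)-F(u)$ from $2\epsilon$ to $\epsilon$. It repeatedly guesses $u$. Each guess produces either a descent step or a linear test that distinguishes the guess from $u$. This section bounds the number of such tests.

Fix $\epsilon\in(0,1/4]$, and set
\begin{equation}
\label{eq:params}
R\triangleq\epsilon^{-1/(1+\kappa)},\quad L\triangleq\log(3nR),\quad\delta\triangleq\frac{240L}{R},\quad\eta\triangleq c_0\sqrt{\epsilon/R},\quad\gamma\triangleq c_1R\epsilon .
\end{equation}
Here $c_0\geq1$ and then $c_1\ge c_0$ are chosen sufficiently large, depending only on $\alpha$. Note that $\eta^2/\gamma^2=(c_0/c_1)^2R^{\kappa-2}$. By \eqref{eq:split}, the matrices $\theta_x\triangleq(\eta/\gamma)b_x$ satisfy $\|\theta_x\|_F\le1/8$. They appear only in the analysis.

\begin{definition}[Test]
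A \emph{test} is a triple $(f,\xi,\ell)$ with $f\in[-1,1]^n$, $\xi$ Hermitian, $\|\xi\|_F\le1$, and $\ell\in\R$. It \emph{rejects} $p$ if $\ip{p}{f}-\ell\ge\delta$. It is \emph{valid} if
\[
|\ip{u}{f}-\ell|\le1/R\qquad\text{and}\qquad\sum\nolimits_xu_x\big(f(x)-\ip{\theta_x}{\xi}\big)^2\le1/R .
\]
\end{definition}

Let $\clip$ denote coordinatewise projection onto $[-1,1]$.

\begin{lemma}[Gradient Differences Give Valid Tests]
\label{lem:valid}
Let $y,y'\in\R^n_+$ have $\ell_1$-norm at most $3$, and suppose $F(y)-F(u)\le2\epsilon$. Let $\lambda\in(0,1]$ satisfy $\lambda J(y',y)\le\epsilon/R$, and put
\begin{equation}
\label{eq:vxi}
v=\lambda\,(g(y')-g(y))/\gamma,\qquad\xi=\lambda\,(G(y')-G(y))/\eta .
\end{equation}
Then $(\clip v,\xi,\ip{y}{v})$ and $(\one_{\{v>1/2\}},0,0)$ are valid tests. If $\beta\ge2$, then $\|v\|_\infty\le1/2$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:div} gives $\|\xi\|_F\lesssim1/c_0$, so $\|\xi\|_F\le1$. For $\beta\ge2$, it also gives $\|v\|_\infty\lesssim\eta/\gamma=c_0/c_1$, which proves the last claim. By the same lemma and the triangle inequality,
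\begin{equation}
\label{eq:near}
\lambda\|G(z)-G(z')\|_F^2\lesssim\epsilon\qquad\text{for all }z,z'\in\{u,y,y'\}.
\end{equation}
The identity $\ip{g(y')-g(y)}{u-y}=D(u,y)+D(y,y')-D(u,y')$ then yields
\begin{equation}
\label{eq:label}
|\ip{u-y}{v}|\lesssim\epsilon/\gamma=1/(c_1R).
\end{equation}
For $u_x>0$, write $v_x=\ip{\theta_x}{\xi}+\zeta_x+\rho_x$, where $\zeta_x=(\eta/\gamma)\ip{h_x}{\xi}$. Use \eqref{eq:split}, and apply \eqref{eq:remainder} at $y$ and $y'$ together with \eqref{eq:near}. This gives
\begin{equation}
\label{eq:errors}
\sum\nolimits_xu_x\zeta_x^2\lesssim\frac{c_0^2}{c_1^2R},\qquad\sum\nolimits_xu_x|\rho_x|\lesssim\frac{1}{c_1R}.
\end{equation}
Since $|\ip{\theta_x}{\xi}|\le1/8$, we have the pointwise bounds
\begin{align*}
|\clip v_x-v_x|&\le(|\zeta_x|-7/8)_++|\rho_x|\le\zeta_x^2+|\rho_x|,\\
(\clip v_x-\ip{\theta_x}{\xi})^2&\le(|\zeta_x|+\min\{|\rho_x|,2\})^2\le2\zeta_x^2+4|\rho_x|,\\
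\one_{\{v_x>1/2\}}&\le64\zeta_x^2+4|\rho_x| .
\end{align*}
Sum these against $u$ and use \eqref{eq:label} and \eqref{eq:errors}. Both tests are valid once $c_1$ is large enough.
\end{proof}

Given tests $(f_j,\xi_j,\ell_j)_{j\le t}$, the next guess minimizes the convex function
\begin{align}
\Psi_t(p)&\triangleq\sum_xw_t(x)\,\psi(p_x)+\frac1\delta\sum_{j\le t}\big(\ip{p}{f_j}-\ell_j\big)^2,\label{eq:Psi}\\
w_t(x)&\triangleq1+\min_{a=a^\dagger}\Big\{\|a\|_F^2+\sum_{j\le t}\big(f_j(x)-\ip{a}{\xi_j}\big)^2\Big\},\label{eq:w}
\end{align}
where $\psi(s)\triangleq s\log s+Ls+e^{-L}$. Note that $\psi(s)\ge s$ and $\psi''(s)=1/s$. The entropy of an input thus receives more weight when its test values are badly explained by a linear model. Coordinatewise penalties for prediction error appear in \cite{steinhardt}, and the ridge recursion used below is standard \cite{azoury}.

\begin{lemma}[Mistake Bound]
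\label{lem:mistakes}
Let $\R^n_+\supseteq\cK_1\supseteq\dots\supseteq\cK_t\ni u$ be compact convex sets. Suppose that, for every $j\le t$, test $j$ is valid and rejects a minimizer of $\Psi_{j-1}$ over $\cK_j$. Then $t\le R$.
\end{lemma}
\begin{proof}
\textbf{(i) The ridge residual.}
Fix $j$, and let $\mathcal B=I+\sum_{i<j}\xi_i\otimes\xi_i$. The minimizer defining $w_{j-1}(x)$ is $\hat a_x=\mathcal B^{-1}\sum_{i<j}f_i(x)\xi_i$. Put $\phi(x)=f_j(x)-\ip{\hat a_x}{\xi_j}$. Then
\[
f_j=\phi+\sum_{i<j}\pi_if_i,\qquad\pi_i=\ip{\xi_j}{\mathcal B^{-1}\xi_i},\qquad
\sum_{i<j}\pi_i^2=\ip{\xi_j}{(\mathcal B^{-1}-\mathcal B^{-2})\xi_j}\le1 .
\]
Completing the square in \eqref{eq:w} gives
\[
w_j(x)-w_{j-1}(x)=\frac{\phi(x)^2}{1+\ip{\xi_j}{\mathcal B^{-1}\xi_j}}\ge\tfrac12\phi(x)^2 .
\]
Moreover, $|\phi(x)|\le1+\|\hat a_x\|_F\le2w_{j-1}(x)$.

\textbf{(ii) Growth of the minimum.}
Let $p$ be the rejected minimizer, let $p'\in\cK_j$, and put $E=\Psi_j(p')-\Psi_{j-1}(p)$. Minimality of $p$ implies
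\[
\Psi_{j-1}(p')-\Psi_{j-1}(p)\ge\Psi_{j-1}(p')+\Psi_{j-1}(p)-2\Psi_{j-1}\big(\tfrac{p+p'}{2}\big).
\]
Using (i) and the properties of $\psi$, we obtain
\begin{gather*}
E\ge\sum_xE_x+\frac1{2\delta}\sum_{i<j}\ip{p-p'}{f_i}^2+\frac1\delta\big(\ip{p'}{f_j}-\ell_j\big)^2,\\
E_x\triangleq\frac{w_{j-1}(x)(p_x-p'_x)^2}{4\max\{p_x,p'_x\}}+\tfrac12p'_x\phi(x)^2,
\end{gather*}
with $0/0=0$. We claim that $|p_x-p'_x||\phi(x)|\le16E_x$. If $p_x\le2p'_x$, this follows from $w_{j-1}\ge1$ and the arithmetic--geometric mean inequality. Otherwise the first term of $E_x$ is at least $w_{j-1}(x)(p_x-p'_x)/8$, and we use $|\phi|\le2w_{j-1}$. Consequently,
\[
\delta\le\ip{p}{f_j}-\ell_j
=\big(\ip{p'}{f_j}-\ell_j\big)+\sum_{i<j}\pi_i\ip{p-p'}{f_i}+\ip{p-p'}{\phi}
\le(1+\sqrt2)\sqrt{\delta E}+16E .
\]
This forces $E\ge\delta/40=6L/R$. Since the sets are nested and $\Psi_0\ge0$, we conclude that $\Psi_t(u)\ge6Lt/R$.

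\textbf{(iii) The value at $u$.}
Taking $a=\theta_x$ in \eqref{eq:w} gives $\sum_xu_xw_t(x)\le2+t/R$. Taking $a=0$ gives $w_t\le1+t$. Since $\psi(u_x)\le Lu_x+1/(3nR)$,
\[
\Psi_t(u)\le L\Big(2+\frac tR\Big)+\frac{1+t}{3R}+\frac{t}{\delta R^2}\le3L\Big(1+\frac tR\Big).
\]
Comparison with (ii) gives $t\le R$.
\end{proof}

\section{The Algorithm and Matching Rate}
\label{sec:upper}

\subsection{Removing large negative gradients}
For $1<\beta<2$, the function $t^{\beta-1}$ is operator monotone and operator concave. Hence each $g_x$ is concave on $\R^n_+$ and nondecreasing in every coordinate. H\"older's inequality and Ando's inequality \cite[Thm.~X.1.3]{bhatia} give, as in \cite{ctl},
\begin{equation}
\label{eq:holder}
\|g(y')-g(y)\|_\infty\le\|M(y')^{\beta-1}-M(y)^{\beta-1}\|_{\frac{\beta}{\beta-1}}\le\|M(y')-M(y)\|_\beta^{\beta-1}\le\|y'-y\|_1^{\beta-1}.
\end{equation}
The following procedure is in the style of parallel methods for positive linear programs \cite{lubynisan}.

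\begin{lemma}[Raising]
\label{lem:raise}
Let $1<\beta<2$. Given $y\in\R^n_+$ with $F(y)\le0$, one can find in $O(L^2)$ passes a point $y^+\in\R^n_+$ with $F(y^+)\le F(y)$ and $g_x(y^+)\ge-\epsilon/4$ for all $x$.
\end{lemma}
\begin{proof}
We always have $g\ge-1/2$. It therefore suffices to improve a bound $g(y)\ge-\mu$, where $\mu>\epsilon/4$, to $g\ge-3\mu/4$ in $O(L)$ passes without increasing $F$.

Maintain an increment $z\ge0$, initially zero, and call $x$ \emph{active} if $g_x(y+z)<-3\mu/4$. First set $z_x=(\mu/2)^{1/(\beta-1)}/n$ on the active inputs. By \eqref{eq:holder}, their gradients remain negative. Then repeatedly double $z_x$ on all active inputs. If such a step changes $z$ to $z'\le2z$, monotonicity and concavity give, for every input that was doubled,
\[
g_x(y+z')\le g_x(y+2z)\le2g_x(y+z)-g_x(y)<0 .
\]
Every step thus raises only coordinates whose gradient is negative after the step. By convexity $F$ does not increase, so $\|y+z\|_1\le3$ throughout. The active set can only shrink, so an input that remains active is doubled every time. Hence the active set is empty after $O(L)$ steps.
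\end{proof}

\subsection{One phase}
By Lemma~\ref{lem:div}, there is a constant $c_2\ge1$ with $D(y',y)\le c_2D(y,y')$ for all $y,y'\in\R^n_+$. Let $m=O(L)$ be the least integer with $(4\cdot2^{-m})^{\kappa-1}\le\epsilon$, and put
\[
V_0\triangleq(m+1)\delta\gamma,\qquad\bar s\triangleq\frac{\epsilon}{RV_0},\qquad s_*\triangleq\Big(\frac{\epsilon}{4V_0}\Big)^{c_2}\bar s .
\]
Since $V_0/\epsilon=240c_1(m+1)L$, we have $s_*\le\bar s\le1$ and $1/s_*\lesssim RL^{2+2c_2}$.

\begin{algorithm}[!ht]
\caption{Halving the Error}
\label{alg:phase}
\begin{algorithmic}[1]
\State \textbf{Input:} $\epsilon\in(0,1/4]$ and $y\in\R^n_+$ with $F(y)\le0$ and $F(y)-F(u)\le2\epsilon$.
\State \textbf{Initialize:} $\cK=\{p\ge0:\|p\|_1\le1\}$ and an empty list of tests.
\For{$\lceil R+2/s_*\rceil$ rounds}
\State If $\beta<2$, replace $y$ by the point $y^+$ of Lemma~\ref{lem:raise}.
\State $\cK\gets\cK\cap\{p:\ip{g(y)}{p-y}\le-\epsilon\}$. If $\cK=\emptyset$, output $y$ and stop.
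\State Let $p$ minimize \eqref{eq:Psi} over $\cK$ for the recorded tests, and set $p'\gets p$.
\For{$s=2^{-m}\bar s,\ 2^{1-m}\bar s,\ \dots,\ \bar s$}
\State $y'\gets y+s(p'-y)$, \ $V\gets\ip{g(y')-g(y)}{p'-y}$, \ $B\gets\{x:g_x(y')-g_x(y)>\gamma/2\}$.
\If{$V\ge V_0$}
\State Record $(\clip v,\xi,\ip{y}{v})$ from \eqref{eq:vxi} with $\lambda=V_0/V$, and end the round.\label{line:test1}
\ElsIf{$\sum_{x\in B}p_x\ge\delta$}
\State Record $(\one_B,0,0)$, and end the round.\label{line:test2}
\ElsIf{$s<\bar s$}
\State Set $p'_x\gets0$ for all $x\in B$.\label{line:delete}
\Else
\State $y\gets y+s_*(p'-y)$.\label{line:descent}
\EndIf
\EndFor
\EndFor
\State \textbf{Output:} $y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Progress of a Phase]
\label{lem:phase}
Algorithm~\ref{alg:phase} never increases $F(y)$, uses $O(RL^{4+2c_2})$ passes, and outputs $y$ with $F(y)-F(u)\le\epsilon$.
\end{lemma}
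\begin{proof}
Consider a round at whose start $y$ satisfies the input conditions. Raising preserves them. All points $y,y'$ of the round are nonnegative, with $\ell_1$-norm at most $3$.

\textbf{(i) The tests are valid.}
We have $J(y',y)=sV$. Take $\lambda=V_0/V$ if $V\ge V_0$, and $\lambda=1$ otherwise. Then $\lambda J(y',y)\le\bar sV_0=\epsilon/R$, so Lemma~\ref{lem:valid} applies at every step of the inner loop. If $\beta\ge2$, it also shows that $B=\emptyset$ whenever $V<V_0$, so that $p'=p$ throughout.

\textbf{(ii) The tests reject $p$.}
This is immediate for line~\ref{line:test2}. For line~\ref{line:test1}, we first show that $v\le1$ on the support of $p'$. When $\beta\ge2$, this is part of Lemma~\ref{lem:valid}. When $\beta<2$, we prove by induction along the inner loop that
\begin{equation}
\label{eq:invariant}
g_x\big(y+s(p'-y)\big)-g_x(y)\le\gamma\qquad\text{whenever }p'_x>0 .
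\end{equation}
At the first step this follows from \eqref{eq:holder}, the choice of $m$, and $\epsilon\le\gamma$. For an input surviving line~\ref{line:delete}, the left side was at most $\gamma/2$. By monotonicity, it remains so after the deletion. By concavity, it is at most $\gamma$ after $s$ is doubled. This proves \eqref{eq:invariant}.

Thus $\clip v\ge v$ on the support of $p'$. There have been at most $m$ deletions, so $\|p-p'\|_1\le m\delta$. Therefore
\[
\ip{p}{\clip v}-\ip{y}{v}\ge\ip{p'-y}{v}-m\delta=V_0/\gamma-m\delta=\delta .
\]

\textbf{(iii) Descent.}
Suppose line~\ref{line:descent} is reached. Either $p'=p$, or else $g(y)\ge-\epsilon/4$ and $0\le p'\le p$. Since $p\in\cK$, both cases give $\ip{g(y)}{p'-y}\le-3\epsilon/4$. Let $j(s)=D(y+s(p'-y),y)$. Then
\[
sj'(s)=J\big(y+s(p'-y),y\big)\ge(1+1/c_2)\,j(s),
\]
so $j(s)/s^{1+1/c_2}$ is nondecreasing. As $j(\bar s)\le\bar sV\le\bar sV_0$, we obtain
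$j(s_*)\le s_*(s_*/\bar s)^{1/c_2}V_0=s_*\epsilon/4$. The step therefore lowers $F$ by at least $s_*\epsilon/2$. In particular, the input conditions hold at the start of the next round.

\textbf{(iv) Counting rounds.}
Suppose the output has $F(y)-F(u)>\epsilon$. Then so does every earlier $y$, and convexity gives $\ip{g(y)}{u-y}<-\epsilon$. Hence $u\in\cK$ throughout, and the algorithm does not stop early. By Lemma~\ref{lem:mistakes}, at most $R$ rounds record a test. By (iii), fewer than $2/s_*$ rounds make a descent step. Every round does one or the other, which contradicts the number of rounds. Finally, each round uses $O(L^2)$ passes.
\end{proof}

\begin{theorem}[Matching Upper Bound]
\label{thm:upper}
Fix $\alpha\in(0,1)$. There is a deterministic algorithm that, for every $\varepsilon\in(0,1)$ and every c-q channel with $n$ inputs and any finite output dimension, finds $p\in\Delta$ with $S(p)-S^\star\le\varepsilon$ in
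\[
O\big(\varepsilon^{-1/(1+\kappa)}\log^{c}(3n/\varepsilon)\big)
\]
passes. The exponent $c$ and the implied constant depend only on $\alpha$.
\end{theorem}
\begin{proof}
Start from $y=0$, and run Algorithm~\ref{alg:phase} with $\epsilon=1/4,1/8,\dots$ until $\epsilon$ is a sufficiently small constant multiple of $\varepsilon$. By \eqref{eq:orthant} and Lemma~\ref{lem:phase}, the input conditions hold in each phase, the final $y$ is nonzero, and $p=y/\|y\|_1$ has the required accuracy. The values of $R$ grow geometrically, so the total cost is of the order of the bound for the last phase.
\end{proof}

\begin{corollary}[Pass complexity (bounded capacity)]
Fix $\alpha\in(0,1)$ and $\bar C\ge\log2$, and let $\varepsilon\to0$. Consider c-q channels with $C_\alpha(W)\le\bar C$, at most $\varepsilon^{-6}$ inputs, and unrestricted output dimension. Up to a power of $\log(1/\varepsilon)$, the deterministic worst-case number of passes needed to compute $C_\alpha(W)$ to within $\varepsilon$ is
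\[
\varepsilon^{-\alpha/(1+\alpha)}\quad\text{for }\alpha\ge\tfrac12,\qquad\qquad\varepsilon^{-1/3}\quad\text{for }\alpha\le\tfrac12 .
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and Remark~\ref{rem:cap}. For the lower bound, apply Theorem~\ref{thm:lower} with $T$ a small constant multiple of $\varepsilon^{-1/(1+\kappa)}$, so that the two capacities differ by more than $2\varepsilon$. Since $\kappa>1$, the number of inputs is $O(T^{12})=o(\varepsilon^{-6})$.
\end{proof}

\section{Conclusion}
For deterministic algorithms measured in passes, the $1/T$ rate for the trace-power objective can be improved to $T^{-\min\{1+1/\alpha,3\}}$, up to polylogarithmic factors. No better exponent holds uniformly in the output dimension. Our lower bound does not cover randomized algorithms, classical channels, or output dimension polynomial in $T$, and the exponent in those settings remains to be determined. We also leave open whether the optimal rate can be reached from values and gradients alone, or with iterations as cheap as those of mirror descent.

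\end{document}
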